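\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\providecommand{\cond}{\,\vert\,}

\begin{document}

\title{How much real data does multimodal distributed learning need? Sharp thresholds at one half and one fifth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models with different modalities can learn from each other by exchanging samples and maximizing marginal likelihoods on the variables they share. We ask whether this game recovers the true distribution when the real data are accurate and the models are unrestricted. On a common probability space, any positive share $a$ of real data suffices. On different spaces, the truth is the only Nash equilibrium on every network if and only if $a\geq 1/2$. Below one half, there are networks with a second equilibrium in which every model puts mass close to $(1-2a)/(1-a)$ on an event of arbitrarily small true probability. Sampling noise alone can make all equilibria this bad. We obtain the exact worst-case error as a function of $a$ and of the error in the real data. Local stability has a different threshold: the truth is stable under gradient learning on every network if $a>1/5$, and can be unstable for every $a<1/5$.
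\end{abstract}

\section{Introduction}

Exchanging synthetic data lets generative models learn together without revealing parameters or private data. Schlesinger and Flach \cite{SF} formulate this as a game in which each model maximizes a weighted likelihood of its own real data and of samples from the others. For unrestricted models on a common space, they show that the equilibrium is unique and consists of mixtures of the local data distributions. Hence, no model is worse than the worst data set, however small the share of real data is.

The same work extends the game to models on different sets of variables. A receiver then discards the variables it does not know and maximizes the marginal likelihood of the rest. The analysis of this version is left open there. We ask a question that precedes convergence: {\em if all private data sets describe the same distribution, must the models learn it?}

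Related results come mostly from the study of self-consuming training. For a single model, \cite{Bertrand} proves local stability given enough real data, and \cite{Hardt} shows that a small amount suffices for unrestricted models. Interacting models are studied for linear regression in \cite{Vu}, on directed graphs in \cite{Wu}, and for a text model coupled to an image model in \cite{Gao}. The epidemic description of \cite{Wang} has a threshold, but its transmission rates are postulated rather than derived from a learning rule.

The results closest to ours are \cite{Zhang,Wei}. The former proves uniqueness of the stable point for two models when the real share is sufficiently large, under Lipschitz assumptions. The latter treats directed networks on a common data space and proves local stability when a comparison matrix, built from curvature and sensitivity constants, has spectral radius below one. Both conditions are sufficient ones and depend on the models. Our conditions depend only on the mixing weights, cover arbitrary overlaps of the modalities, and have optimal constants.

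We prove the following, where $a$ is the share of real data.
\begin{itemize}
\item If the real data have error at most $\gamma$, the worst-case error of an equilibrium over all networks is exactly
\begin{equation}\label{eq:eta}
\eta(a,\gamma)=\frac{1-2a+\sqrt{(1-2a)^2+4a(1-a)\gamma}}{2(1-a)} .
\end{equation}
Both errors are Hellinger-type quantities, defined in \eqref{eq:errors}. As $\gamma\to0$, this is of order $\gamma$ for $a>1/2$, equals $\sqrt\gamma$ for $a=1/2$, and stays positive for $a<1/2$.
\item With independently sampled real data, the equilibria are uniformly consistent on every network if and only if $a\geq1/2$.
\item With exact data, the threshold for local stability of the truth is $a=1/5$.
\item With slightly inconsistent data, no share $a<1$ guarantees a unique equilibrium.
\end{itemize}

Section~\ref{sec:game} defines the game and Section~\ref{sec:upper} proves the guarantees. Section~\ref{sec:lower} constructs examples showing that they cannot be improved. Section~\ref{sec:ext} discusses the scope of the results.

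\section{The game on overlapping variables}\label{sec:game}

Let $x$ be a finite collection of variables with finite ranges. Player $i\in\{1,\ldots,N\}$ operates on a subset $x_i\subset x$, and $x_{ij}=x_i\cap x_j$. Its real data are a distribution $\pi_i(x_i)$, and its strategy is an arbitrary distribution $p_i(x_i)$. We use the same letter for a distribution and its marginals. The utilities of \cite[Sec.~III]{SF} are
\begin{multline}\label{eq:utility}
L_i=\alpha_{ii}\sum_{x_i}\pi_i(x_i)\log p_i(x_i)\\
+\sum_{j\neq i}\alpha_{ij}\sum_{x_{ij}}p_j(x_{ij})\log p_i(x_{ij}),
\end{multline}
where $\alpha_{ij}\geq0$, $\sum_j\alpha_{ij}=1$ and $0\log0=0$. A {\em network} is a choice of the sets $x_i$ and of the weights. It has {\em real share} $a\in(0,1)$ if $\alpha_{ii}\geq a$ for all $i$, and we write $b=1-a$. Let $A$ and $B$ be the diagonal and off-diagonal parts of $(\alpha_{ij})$, and let $R$ be the spectral radius of $A^{-1}B$. Row sums give $R\leq b/a$.

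A single player solves a likelihood problem with incomplete data \cite{DLR}; see also \cite{Vomlel} on the integration of inconsistent marginals. The utility is concave in $p_i$, and its gradient has $p_i$-average one. Therefore, $q$ is a best response of player $i$ if and only if
\begin{equation}\label{eq:kkt}
\frac{\alpha_{ii}\pi_i(x_i)}{q(x_i)}+\sum_{j\neq i}\frac{\alpha_{ij}p_j(x_{ij})}{q(x_{ij})}\leq1\qquad\forall x_i ,
\end{equation}
and equality then holds wherever $q(x_i)>0$. Fractions with zero numerator are omitted throughout. In particular, $q\geq\alpha_{ii}\pi_i$. Condition \eqref{eq:kkt} is closed in $(p,q)$, so Nash equilibria exist by Kakutani's theorem. If $\pi_i>0$, the best response is unique and continuous.

By {\em best-response learning} we mean any sequence of profiles in which, at each step, some players switch to best responses and each player moves infinitely often. This is the idealization of \cite[Alg.~1]{SF} in which the inner loop is run to convergence. An equilibrium gives a constant such sequence.

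Fix a strictly positive joint distribution $\tau(x)$, the {\em truth}. The data are {\em exact} if $\pi_i(x_i)=\tau(x_i)$ for all $i$. In this case, the marginals of $\tau$ form an equilibrium by \eqref{eq:kkt}. For a distribution $p$ on a subset of the variables, we set
\begin{equation}\label{eq:errors}
\begin{aligned}
h(p)&=1-\Bigl(\sum p^{1/2}\tau^{1/2}\Bigr)^2,\\
g(p)&=1-\Bigl(\sum p^{1/3}\tau^{2/3}\Bigr)^3 .
\end{aligned}
\end{equation}
We measure models by $h$ and data by $g$, because this pair gives an exact formula. The two are equivalent: $h\leq g\leq2h$. Indeed, $1-h$ and $1-g$ are the power means of $p/\tau$ of orders $1/2$ and $1/3$ under $\tau$, and H\"older's inequality gives $(1-h)^2\leq1-g\leq1-h$.

For any event $E$, the Cauchy--Schwarz inequality gives $\sqrt{1-h(p)}\leq\sqrt{\tau(E)}+\sqrt{1-p(E)}$. Hence
\begin{equation}\label{eq:event}
h(p)\geq p(E)-3\sqrt{\tau(E)} .
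\end{equation}

If all $x_i$ coincide, the equilibrium models are mixtures of the $\pi_j$ \cite{SF}. Concavity of the square root then gives $h(p_i)\leq\max_jg(\pi_j)$ for every $a>0$. This is the baseline for what follows.

\section{Guarantees for all networks}\label{sec:upper}

\subsection{Global error}

We test the optimality condition against the truth, as is customary for likelihood estimation over convex classes \cite{vdG}. The resulting bound does not depend on how the variables overlap.

\begin{lemma}\label{L1}
Let $q$ be a best response of player $i$ to a profile $p$, and let $s_i=\sum_{j\neq i}\alpha_{ij}h(p_j)$. Then
\begin{equation}\label{eq:step}
h(q)\leq\frac{\alpha_{ii}\,g(\pi_i)+s_i}{\alpha_{ii}+s_i}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:kkt} by $\tau(x_i)$ and summing gives
\begin{equation}\label{eq:test}
\alpha_{ii}\sum_{x_i}\frac{\pi_i\tau}{q}+\sum_{j\neq i}\alpha_{ij}\sum_{x_{ij}}\frac{p_j\tau}{q}\leq1 .
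\end{equation}
For $\alpha_{ij}>0$, two applications of the Cauchy--Schwarz inequality yield
\[
\sum_{x_{ij}}\frac{p_j\tau}{q}\geq\Bigl(\sum_{x_{ij}}\sqrt{p_j\tau}\Bigr)^2\geq\Bigl(\sum_{x_j}\sqrt{p_j\tau}\Bigr)^2=1-h(p_j).
\]
For the first sum, write $\pi_i^{1/3}\tau^{2/3}=(\pi_i\tau/q)^{1/3}(\sqrt{q\tau})^{2/3}$. H\"older's inequality gives
\[
1-g(\pi_i)\leq\bigl(1-h(q)\bigr)\sum_{x_i}\frac{\pi_i\tau}{q}.
\]
Substituting both bounds into \eqref{eq:test}, we obtain
\[
\alpha_{ii}\,\frac{1-g(\pi_i)}{1-h(q)}\leq\alpha_{ii}+s_i ,
\]
which is \eqref{eq:step}.
\end{proof}

For exact data, the right side of \eqref{eq:step} is the steady-state map of the multigroup SIS epidemic \cite{LY}, with infection rates $\alpha_{ij}$ and recovery rates $\alpha_{ii}$. The condition $R\leq1$ below is the classical threshold of that model.

\begin{theorem}\label{T1}
Consider any network with real share $a$.
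\begin{enumerate}
\item If $g(\pi_i)\leq\gamma\leq1$ for all $i$, then best-response learning from any initial profile satisfies $\limsup h(p_i)\leq\eta(a,\gamma)$ for all $i$. In particular, $h(p_i)\leq\eta(a,\gamma)$ at every equilibrium.
\item If the data are exact and $R\leq1$, then the truth is the only equilibrium, and best-response learning converges to it from any initial profile. This applies whenever $a\geq1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar h_i=\limsup h(p_i)$. The right side of \eqref{eq:step} is continuous and nondecreasing in $s_i/\alpha_{ii}$. Since each player moves infinitely often,
\begin{equation}\label{eq:limsup}
\bar h_i\leq\frac{\gamma+(A^{-1}B\bar h)_i}{1+(A^{-1}B\bar h)_i}.
\end{equation}
Put $t=\max_i\bar h_i$. Then $(A^{-1}B\bar h)_i\leq bt/a$, so
\begin{equation}\label{eq:f}
t\leq f(t):=\frac{a\gamma+bt}{a+bt}.
\end{equation}
This means $bt^2+(a-b)t-a\gamma\leq0$. The larger root of this quadratic is $\eta(a,\gamma)$, which proves the first claim.

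For $\gamma=0$, \eqref{eq:limsup} gives $(A^{-1}B\bar h)_i\geq\bar h_i/(1-\bar h_i)$. Suppose that $\bar h\neq0$, and let $c$ be its smallest positive entry. Then $A^{-1}B\bar h\geq(1+c)\bar h$. As the matrix is nonnegative, $R\geq1+c$, a contradiction.
\end{proof}

Suppose that each $\pi_i$ is the empirical distribution of $n$ independent samples from $\tau$. Let $S$ be the sum over $i$ of the numbers of values of $x_i$, and let $\gamma=\max_ig(\pi_i)$. From $g(p)\leq2h(p)\leq2\sum(p-\tau)^2/\tau$ we get $\mathbb E\gamma\leq2S/n$. The quadratic above gives $\eta\leq a\gamma/(2a-1)$ for $a>1/2$ and $\eta=\sqrt\gamma$ for $a=1/2$. Thus the expected error of the worst equilibrium is at most
\begin{equation}\label{eq:rates}
\frac{2aS}{(2a-1)n}\ \ \text{if } a>\tfrac12,\qquad \sqrt{\frac{2S}{n}}\ \ \text{if } a=\tfrac12,
\end{equation}
uniformly in $\tau$.

\subsection{Local stability}

Less real data is needed if learning starts near the truth. Here we allow arbitrary {\em regular} models: $p_{\theta_i}>0$ is smooth in $\theta_i$, equals $\tau(x_i)$ at an interior point $\theta_i^*$, and has nonsingular Fisher information there. Unrestricted models in a minimal logit parametrization are regular. {\em Gradient learning} is the flow
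\begin{equation}\label{eq:flow}
\dot\theta_i=G_i\nabla_{\theta_i}L_i ,
\end{equation}
where the $G_i$ are symmetric positive definite and may depend smoothly on $\theta$. This includes individual learning rates and natural gradients.

\begin{theorem}\label{T2}
Let the data be exact and the models regular. If $R<4$, in particular if $a>1/5$, then $\theta^*$ is locally exponentially stable under \eqref{eq:flow}.
\end{theorem}

\begin{proof}
We work in $L^2(\tau)$, where $P_{ij}=\mathbb E_\tau[\,\cdot\cond x_{ij}]$ is an orthogonal projection. A parameter direction $v_i$ has the score $u_i=v_i^\top\nabla\log p_{\theta_i^*}(x_i)$, and the score of the marginal on $x_{ij}$ is $P_{ij}u_i$. The field $(\nabla_{\theta_i}L_i)_i$ vanishes at $\theta^*$. Let $J$ be its Jacobian there. Differentiating \eqref{eq:utility} and using the information identity, we get, for any direction $v_i'$ with score $u_i'$,
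\begin{equation}\label{eq:jac}
\begin{aligned}
v_i'^\top(Jv)_i&=-\langle u_i',(\mathcal Lu)_i\rangle,\\
(\mathcal Lu)_i&=\alpha_{ii}u_i+\sum_{j\neq i}\alpha_{ij}P_{ij}(u_i-u_j).
\end{aligned}
\end{equation}
Completing the square gives
\[
\langle u_i,P_{ij}(u_i-u_j)\rangle=\|P_{ij}(u_i-\tfrac12u_j)\|^2-\tfrac14\|P_{ij}u_j\|^2 ,
\]
which is at least $-\frac14\|u_j\|^2$.

Since $R<4$, the vector
\[
r^\top=\mathbf 1^\top\sum_{k\geq0}(A^{-1}B/4)^kA^{-1}
\]
is finite and positive, and it satisfies $r^\top(A-B/4)=\mathbf 1^\top$. Therefore,
\[
\sum_ir_i\,v_i^\top(Jv)_i\leq-\sum_j\|u_j\|^2 .
\]
The right side is negative definite in $v$ by regularity. This is a local form of Rosen's diagonal strict concavity \cite{Rosen}. It makes $\sum_ir_i\,v_i^\top G_i(\theta^*)^{-1}v_i$ a strict Lyapunov function for the linearization of \eqref{eq:flow}.
\end{proof}

\section{Worst-case examples}\label{sec:lower}

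\subsection{A network that amplifies rare events}

Fix $K\geq2$ and write $[K]=\{1,\ldots,K\}$. There are $3K$ players $(l,k)\in\mathbb Z_3\times[K]$, and we call $l$ the layer. Each player $i$ has its own {\em inbox} variables
\[
w_i=(y_i,z_i),\qquad y_i\in[K],\quad z_i\in\{0,1\}^K,
\]
where the $K$ bits of $z_i$ are separate variables. The {\em outbox} $o_j$ of player $j=(l,k)$ consists of the pairs $(y_i,z_{ik})$ for all $i$ in layer $l+1$. Player $j$ operates on $x_j=(w_j,o_j)$. Each player gives weight $a$ to its real data and weight $b/K$ to each player of the preceding layer, its {\em sources}. Thus, player $i$ shares exactly $(y_i,z_{ik})$ with its $k$th source.

Let $e_m$ be the $m$th unit vector. We need two sets of inbox values,
\[
H=\{(m,e_m):m\in[K]\},\qquad D=H\cup\{z=0\}.
\]
The idea is as follows. Under the truth, $z=0$ almost always. If source $m$ overproduces the event $\{y=m,z_m=1\}$, the receiver can explain this by the value $(m,e_m)$. That value looks ordinary to all other sources, so their samples do not count against it. Each source then passes on about $b/(aK)$ times its own error. The $K$ events are disjoint, and the contributions add up to a factor $b/a$. We now make this precise.

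The synthetic terms of \eqref{eq:utility} involve only the inbox. Hence, if all inbox values have positive probability in the data, every best response satisfies
\begin{equation}\label{eq:cond}
q(o_i\cond w_i)=\pi_i(o_i\cond w_i).
\end{equation}
For the inbox we drop the index $i$. Let $\sigma_k$ and $q_k$ be the distributions of $(y,z_k)$ under the $k$th source and under $q$, respectively. The inbox marginal of $q$ is positive, and its optimality condition reads
\begin{equation}\label{eq:inbox}
a\,\frac{\pi(y,z)}{q(y,z)}+\frac bK\sum_k\frac{\sigma_k(y,z_k)}{q_k(y,z_k)}=1\qquad\forall (y,z).
\end{equation}
For $\gamma\in[0,1)$, define the increasing function
\[
f_K(t)=\frac{a\gamma+bt}{a+bt+3/K}.
\]

\begin{lemma}\label{L2}
Assume that $\pi(y,z)>0$ everywhere and that, for all $m$ and all $k\neq m$,
\begin{align*}
\pi(y=m)&\leq 1/K+1/K^2, & \pi(m,e_m)&\geq\gamma/K,\\
\sigma_m(m,0)&\leq2/K, & \sigma_k(m,1)&\leq1/K^2 .
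\end{align*}
Then
\begin{equation}\label{eq:gain}
q(z_y=1)\geq\min_mf_K\bigl(\sigma_m(m,1)\bigr).
\end{equation}
Moreover, with sums over all pairs $k\neq m$,
\begin{equation}\label{eq:leak}
\sum\sigma_k(m,0)\,q_k(m,1)\leq\frac{aK}{b}\pi(D^c)+\sum\sigma_k(m,1).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:inbox} by $q(y,z)$ and summing over $z$ gives
\[
q(y=m)=a\pi(y=m)+\frac bK\sum_k\sigma_k(y=m).
\]
Now evaluate \eqref{eq:inbox} at $(m,e_m)$, and use $q(m,e_m)\leq q_m(m,1)$ and $q_k(m,0)\leq q(y=m)$. With $t=\sigma_m(m,1)$, we obtain
\begin{align*}
&\frac{a\gamma+bt}{K}\cdot\frac{q(y=m)}{q_m(m,1)}
\leq q(y=m)-\frac bK\sum_{k\neq m}\sigma_k(m,0)\\
&\quad=a\pi(y=m)+\frac bK\Bigl[t+\sigma_m(m,0)+\sum_{k\neq m}\sigma_k(m,1)\Bigr]\\
&\quad\leq\frac{a+bt+3/K}{K}.
\end{align*}
So $q_m(m,1)\geq q(y=m)f_K(t)$. Summing over $m$ proves \eqref{eq:gain}.

Let $q'$ be the image of $q$ under $(y,z)\mapsto(y,z_ye_y)$, which clears all bits except bit $y$. Then $q'\geq q$ on $D$, and $q'_k(k,\cdot)=q_k(k,\cdot)$. For $m\neq k$ we have $q_k'(m,1)=0$ and
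\[
\frac{q'_k(m,0)}{q_k(m,0)}=1+\frac{q_k(m,1)}{q_k(m,0)}\geq1+q_k(m,1).
\]
Multiplying \eqref{eq:inbox} by $q'(y,z)$ and summing therefore gives
\begin{multline*}
1\geq a\pi(D)+b\\
+\frac bK\sum_{k\neq m}\bigl[\sigma_k(m,0)q_k(m,1)-\sigma_k(m,1)\bigr],
\end{multline*}
where the sum is over pairs. This is \eqref{eq:leak}.
\end{proof}

It remains to choose a truth under which an inbox in $H$ activates the outbox. Let $\tau_0$ be the joint distribution in which all $z_i=0$ and the $y_i$ are independent and uniform. For $j=(l,k)$, define $\tau_j$ by drawing from $\tau_0$ and making two changes: replace $z_j$ by an independent, uniformly chosen nonzero vector, and set $w_i=(k,\mathbf 1)$ for all $i$ in layer $l+1$. With $\upsilon$ the uniform distribution on all configurations, put
\begin{equation}\label{eq:truth}
\tau\;\propto\;\tau_0+\delta\sum_j\tau_j+\delta^2\upsilon .
\end{equation}
This is strictly positive, and $\tau(z_i\neq0)=O(\delta)$. Constants in $O(\cdot)$ may depend on $K$, $a$ and $\gamma$, but not on $\delta$ or on the strategies.

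Call the distribution of $o_j$ under $\tau_0$ {\em quiet}. Let $o_j^*$ be the outbox value in which all pairs equal $(k,1)$. Up to $O(\delta)$, the conditional $\tau(o_j\cond w_j)$ is
\begin{itemize}
\item[--] quiet, if $z_j=0$;
\item[--] the point mass at $o_j^*$, if $z_j\notin\{0,\mathbf 1\}$, in particular on $H$;
\item[--] a mixture of these two, if $z_j=\mathbf 1$.
\end{itemize}
Indeed, $\tau_0$ dominates in the first case. Every inbox value with $z_j\neq0$ has positive probability under $\tau_j$, which produces $o_j^*$. The only other terms of order $\delta$ with $z_j\neq0$ belong to the sources of $j$. They have $z_j=\mathbf 1$ and leave layer $l+1$ unchanged.

\subsection{Exact and perturbed data}

For $\gamma\in[0,1)$, take the data
\begin{equation}\label{eq:data}
\pi_i(x_i)=(1-\gamma)\,\tau(x_i)+\gamma\,\tau(x_i\cond w_i\in H).
\end{equation}
Since $\pi_i\geq(1-\gamma)\tau$, we have $g(\pi_i)\leq\gamma$. The data are exact for $\gamma=0$.

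\begin{theorem}\label{T3}
Let $0<a<1$, $0\leq\gamma<1$ and $0<t_0<\eta(a,\gamma)$. For sufficiently large $K$, and then sufficiently small $\delta$, the game with data \eqref{eq:data} has an equilibrium with
\begin{equation}\label{eq:bad}
p_i(w_i\in H)\geq t_0\qquad\forall i .
\end{equation}
If $\gamma>0$, then \eqref{eq:bad} holds at every equilibrium, and from some step on in every run of best-response learning.
\end{theorem}

\begin{proof}
Call $p_j$ {\em admissible} if $p_j\geq a\pi_j$ and $p_j(o_j\cond w_j)=\tau(o_j\cond w_j)$. Admissible strategies form a compact convex set. Since $\pi_j(o_j\cond w_j)=\tau(o_j\cond w_j)$, every best response is admissible by \eqref{eq:kkt} and \eqref{eq:cond}.

Suppose all sources of a player are admissible, and let $j$ be the $k$th one. By the list above, $\sigma_k$ is within $O(\delta)$ of a mixture of the point mass at $(k,1)$ and the uniform distribution on $[K]\times\{0\}$. The weight $\nu$ of the point mass satisfies
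\[
p_j(H)\leq\nu\leq p_j(z_j\neq0)\leq1-a(1-\gamma)+O(\delta).
\]
The data satisfy $\pi(y=m)=1/K+O(\delta)$ and $\pi(D^c)=O(\delta)$. Also $\pi(m,e_m)\geq\gamma/K$, because the $K$ values in $H$ are equally likely under $\tau$. Hence Lemma~\ref{L2} applies for small $\delta$.

The right side of \eqref{eq:leak} is $O(\delta)$, and $\sigma_k(m,0)\geq a(1-\gamma)/(2K)$. Therefore $q(D^c)\leq\sum_{k\neq m}q_k(m,1)=O(\delta)$. Since $H=D\cap\{z_y=1\}$ and $f_K$ is increasing and Lipschitz, \eqref{eq:gain} gives
\begin{equation}\label{eq:rec}
q(H)\geq f_K\bigl(\min_jp_j(H)\bigr)-C\delta
\end{equation}
for a constant $C$.

As $K\to\infty$, $f_K$ converges uniformly on $[0,1]$ to the function $f$ in \eqref{eq:f}. We have $f(t)>t$ for $0<t<\eta(a,\gamma)$, and also for $t=0$ if $\gamma>0$.

Let $\gamma>0$. Choose $K$, and then $\delta$, so that $f_K(t)-C\delta>t$ on $[0,t_0]$. In any run, all strategies are admissible once every player has moved. By \eqref{eq:rec}, the number $t=\min_i\liminf p_i(H)$ satisfies $t\geq f_K(t)-C\delta$. Hence $t>t_0$. This covers all equilibria as well.

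Let $\gamma=0$. Choose $K$ and $\delta$ so that $f_K(t_0)-C\delta\geq t_0$. The admissible profiles satisfying \eqref{eq:bad} form a compact convex set. It contains the profile $p_i=a\pi_i+b\,\pi_i(\cdot\cond H)$, because $t_0<f(t_0)\leq b$. By \eqref{eq:rec}, the best-response map sends this set into itself. Brouwer's theorem gives an equilibrium in it.
\end{proof}

By \eqref{eq:event}, these equilibria have $h(p_i)\geq t_0-O(\sqrt\delta)$ for all $i$. Thus $\eta(a,\gamma)$ is exactly the supremum of the equilibrium error over all games with real share $a$ and data error at most $\gamma$.

For exact data and $a<1/2$, we obtain a second equilibrium beside the truth, and $\eta(a,0)=(1-2a)/(1-a)$. For example, at $a=0.1$ almost $8/9$ of the samples of every model can lie in an event that practically never occurs. For $\gamma>0$, however small, no equilibrium near the truth remains.

\subsection{Sampled data}

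The perturbation \eqref{eq:data} was chosen deliberately. Ordinary sampling noise can have the same effect, on a network that does not grow with the sample size.

\begin{theorem}\label{T4}
Fix $a<1/2$ and $K>3/(1-2a)$. Let $\tau$ be given by \eqref{eq:truth} with $\delta=1/n$. Let the $\pi_i$ be the empirical distributions of independent samples of size $n$ from $\tau$. There is $c>0$ such that, for all large $n$, with probability at least $c$ every equilibrium satisfies
\[
p_i(z_i\neq0)\geq\frac{1-2a-3/K}{1-a}\qquad\forall i ,
\]
although $\tau(z_i\neq0)=O(1/n)$.
\end{theorem}

\begin{proof}
There are $M=K(2^K-1)$ values $(w_j,o_j^*)$ with $z_j\neq0$. Each has probability at least $c_1/n$, and the complement of the support of $\tau_0(x_j)$ has probability at most $c_2/n$, for constants $c_1,c_2>0$. Consider the event that the sample of player $j$ contains each of the $M$ values exactly once and otherwise lies in the support of $\tau_0(x_j)$. Its probability is at least
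\[
\frac{n!}{(n-M)!}\Bigl(\frac{c_1}{n}\Bigr)^M\Bigl(1-\frac{c_2}{n}\Bigr)^n\longrightarrow c_1^Me^{-c_2}>0 .
\]
By independence, it occurs for all players with probability bounded away from zero. By Chebyshev's inequality, all $\pi_j$ are within $n^{-1/4}$ of $\tau_0(x_j)$ with probability tending to one. Assume that both events occur.

All inbox values then appear in the data, so \eqref{eq:cond} holds at any equilibrium. Given $z_j\neq0$, the outbox equals $o_j^*$. Given an inbox value with $z_j=0$, all outbox bits vanish and the outbox distribution is within $o(1)$ of the quiet one. For $j=(l,k)$, this yields
\[
\sigma_k(k,1)=p_j(z_j\neq0),\qquad\sigma_k(k,0)\leq1/K+o(1),
\]
and $\sigma_k(m,1)=0$ for $m\neq k$. So Lemma~\ref{L2} applies with $\gamma=0$.

By \eqref{eq:gain}, the number $t=\min_jp_j(z_j\neq0)$ satisfies $t\geq bt/(a+bt+3/K)$. Moreover, $t>0$ because $p_j\geq a\pi_j$. Hence $a+bt+3/K\geq b$, as claimed.
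\end{proof}

Together with \eqref{eq:event} and \eqref{eq:rates}, this shows that the expected equilibrium error tends to zero uniformly in $\tau$, on every network with real share $a$, if and only if $a\geq1/2$.

\subsection{Slightly inconsistent data}

For $a\geq1/2$ and small $\gamma$, Theorem~\ref{T1} places all equilibria near the truth. They need not coincide.

\begin{theorem}\label{T5}
For all $a\in(0,1)$ and $\gamma>0$, there is a game with real share $a$ and strictly positive data with $g(\pi_i)\leq\gamma$ that has at least two equilibria.
\end{theorem}

\begin{proof}
Add a bit $\xi_i$ to the inbox of each player $i$ and to the outboxes of all its sources. Extend \eqref{eq:truth} by making these bits independent of each other and of the old variables, with mean $\lambda=\min(\gamma,1)/3$. Let $\pi_i$ be the marginal of this truth, except that the player's own bit $\xi_i$ has mean $\lambda'\in(0,\lambda)$. As $\pi_i\geq\tau$ on $\{\xi_i=0\}$, we get $g(\pi_i)\leq1-(1-\lambda)^3\leq\gamma$.

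Consider the profiles that satisfy $p_j\geq a\pi_j$ and \eqref{eq:cond} for the extended boxes. All best responses have these properties. In such a profile, the sources of $i$ generate $\xi_i$ with mean $\lambda$, independently of the old variables. Writing $q=q(\xi_i)\,q(\cdot\cond\xi_i)$ therefore splits the utility into separate problems. Their solution has
\[
q(\xi_i=1)=\mu:=a\lambda'+b\lambda .
\]
Given $\xi_i$, the old variables follow the best response of the original game with exact data, but with a different real share. For $\xi_i=1$, this share is $a'=a\lambda'/\mu$.

With exact data, the truth is the best response to the truth at any share. So there is an equilibrium in which the old variables follow $\tau$, and $p_i(H)=O(\delta)$.

Now put $t_0=b\lambda/2\leq\mu/2$. Choose $\lambda'$ so small and $K$ so large that $a'\leq a$ and $f_K(t_0)>2/3$, where $f_K$ is formed with share $a'$ and exact data. The marginals of the above profiles on the old variables are admissible for the share $a'$. If they satisfy \eqref{eq:bad}, then \eqref{eq:rec} gives
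\[
q(H)\geq\mu\,(2/3-C\delta)\geq t_0
\]
for small $\delta$. These profiles form a compact convex set, which contains $p_i=a\pi_i+b\,\pi_i(\cdot\cond H)$. Brouwer's theorem gives an equilibrium in it. For small $\delta$, it differs from the first one.
\end{proof}

\subsection{An unstable truth on twelve bits}

The operator $\mathcal L$ in \eqref{eq:jac} is a diagonal term plus a directed Laplacian with projections as weights. It is known from formation control that such Laplacians can have eigenvalues with negative real part \cite{KT}. We realize this effect with conditional expectations and match the constant of Theorem~\ref{T2}.

\begin{theorem}\label{T6}
For every $a<1/5$, there is a game with exact data, real share $a$, and twelve unrestricted models on three bits each, in which the truth is linearly unstable under \eqref{eq:flow} for every choice of the $G_i$.
\end{theorem}

\begin{proof}
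Take bits $x^k$, $k\in\mathbb Z_{12}$. Player $i\in\mathbb Z_{12}$ operates on $(x^i,x^{i+1},x^{i+5})$. It gives weight $a$ to its data and $b/2$ to each of the players $j=i+1$ and $j=i+5$. For these $j$, the overlap $x_{ij}$ is the single bit $x^j$.

Define $\tau$ as follows. With probability $\kappa<1$, choose a residue modulo 3 uniformly and set $x^k=1$ exactly for the indices $k$ with this residue. Otherwise, draw all bits independently with mean $1/3$. Let $\psi_k$ be the bit $x^k$ standardized to mean zero and variance one. The three bits of a player have different residues, so their pairwise correlations are $-\kappa/2$. For a centered function $u$ and a source $j$ of $i$, we have $P_{ij}u=\langle u,\psi_j\rangle\psi_j$.

The operator $\mathcal L$ acts on tuples of centered functions $u_i(x_i)$. Let $U$ be the subspace where $u_i\in\operatorname{span}(\psi_{i+1},\psi_{i+5})$ for all $i$. Let $V\subset U$ be the subspace where each $u_i$ is a multiple of $\psi_{i+1}-\psi_{i+5}$. The range of $\mathcal L-aI$ lies in $U$, so $\mathcal L$ acts as $a$ on the quotient by $U$. Since $\psi_{i+1}-\psi_{i+5}$ is orthogonal to $\psi_i$, it acts on $V$ as $a+\frac b2(1+\frac\kappa2)$. On $U/V$, in the coordinates $u_i=c_i(\psi_{i+1}+\psi_{i+5})$, it acts as
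\[
c_i\mapsto\Bigl[a+\frac b2\Bigl(1-\frac\kappa2\Bigr)\Bigr]c_i+\frac{b\kappa}{4}(c_{i+1}+c_{i+5}).
\]
This circulant map has the eigenvalues
\[
a+\frac b2\Bigl(1-\frac\kappa2\Bigr)+\frac{b\kappa}4(\zeta+\zeta^5),\qquad\zeta^{12}=1 .
\]
For $\zeta=e^{\mathrm ik\pi/6}$, we have $\zeta+\zeta^5=2\,\mathrm i^k\cos(k\pi/3)$. Its real part is at least $-1$ unless $k=6$. So eleven of these eigenvalues have real part at least $a+b(1-\kappa)/2>0$. The remaining one is $a+b/2-3b\kappa/4$. It tends to $a-b/4<0$ as $\kappa\to1$, and we fix $\kappa$ so that it is negative.

Hence $\det\mathcal L<0$. By \eqref{eq:jac}, $-J$ is the block-diagonal Fisher matrix times a matrix representing $\mathcal L$. With $G=\operatorname{diag}(G_i(\theta^*))$, we get $\det(-GJ)<0$. So $GJ$ has a positive real eigenvalue.
\end{proof}

\section{Limitations and extensions}\label{sec:ext}

The thresholds describe the worst case over networks, and our examples use one-way links. Balanced exchange avoids the second equilibrium. Suppose the data are exact and $r_i\alpha_{ij}=r_j\alpha_{ji}$ for some $r>0$. At an equilibrium, summing \eqref{eq:test} with weights $r_i$ gives
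\begin{multline*}
\sum_ir_i\alpha_{ii}\sum_{x_i}\frac{(\tau-p_i)^2}{p_i}\\
+\sum_{i<j}r_i\alpha_{ij}\sum_{x_{ij}}\tau\,\frac{(p_i-p_j)^2}{p_ip_j}\leq0 .
\end{multline*}
So $p_i=\tau$ for any $a>0$. We have not characterized all weight matrices for which the truth is always the only equilibrium. The examples near $a=1/2$ also need large $K$ and very rare events, and we make no claim about how often the effect occurs in practice.

Lemma~\ref{L1} uses only \eqref{eq:test}, which says that the utility does not increase in the direction of the truth. Theorem~\ref{T1} therefore holds for all closed convex model classes that contain the true marginals. For nonconvex classes we have only the local Theorem~\ref{T2}, and the boundary case $a=1/5$ is left undecided.

Finally, the synthetic terms in \eqref{eq:utility} are exact expectations. The statements about equilibria do not depend on the algorithm. The convergence statements concern best responses and gradient flows, and do not cover mini-batch noise.

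\section{Conclusion}

On a common space, exchanging samples only averages the errors of the local data. With different modalities, it can amplify errors and sustain them even when all real data are exact. We determined the worst case of this effect. One half of real data is necessary and sufficient to exclude false equilibria on every network, and one fifth is the threshold for local stability of the truth. Both conditions can be checked by each participant from its own mixing weight, so they preserve the black-box nature of the exchange.

\end{document}
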